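# Differentially private partition selection with many partitions per user: one mechanism for all databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each user holds a single partition, Desfontaines, Voss, Gipson and Mandayam gave a partition selection mechanism that releases, on every database, at least as many partitions as any other private mechanism. They asked what optimality should mean, and whether it can be reached, when users hold many partitions. Their theorem is now known to be false as stated in that setting.

We show that it becomes true again after two relaxations: a small fraction of the partitions is thinned at random, and the competitor's $\varepsilon$ is smaller by a polylogarithmic factor. One simple parallel mechanism then releases as many partitions as every private competitor, even one designed with knowledge of the database. There is no multiplicative loss, and neither relaxation can be dropped. The main step is a structural theorem: on such data, the release probabilities of every private mechanism are those of a weighted histogram.

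## 1 Introduction

An analyst at a search engine wants to publish the terms that people have been looking for, and writes the following query.

```sql
SELECT term
FROM searches
GROUP BY term
```

A differentially private engine must decide which terms, or *partitions*, appear in the result. It may only return terms present in the data, and it should return as many as it can.

If each user searched for one term, the problem is solved by [DVGM22]. A partition with $n$ users is kept with an explicit probability $\pi_{\mathrm{opt}}(n)$, and no private mechanism does better on any database. In a search log, however, some users hold one term and others hold thousands. The usual approach lets each user spread a unit of $\ell_2$ weight over their partitions, and releases those whose noisy total is large [GGK+20].

This can be very wasteful. Suppose that $n$ users share one term, and that each also holds $\kappa-1$ terms that nobody else has. With uniform weights, the shared term collects only $n/\sqrt\kappa$. A mechanism that knew where to look would release it once $n$ is of order $\ln(1/\delta)/\varepsilon$. Adaptive weights help in practice, but we know of no result that bounds how much more some other mechanism, with or without weights, could release from a given database.

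The authors of [DVGM22] left three related questions open. How should optimality be defined for the general problem? Can their primitive be combined with weighted or policy-based strategies? Can such strategies be made scalable? We answer these questions up to polylogarithmic factors in $\varepsilon$.

- We give a parallel mechanism, built on their primitive, that releases with probability 1 at least as many partitions as the best weighting chosen *without* privacy (Theorem 2).
- We show that on slightly perturbed data, no private mechanism can do more than a weighting (Theorem 3).
- It follows that our mechanism does at least as well as all private mechanisms at once (Theorem 1). Both the perturbation and a logarithmic loss in $\varepsilon$ are unavoidable (Theorem 4).

Section 2 states the main result and analyzes the mechanism. Section 3 proves the structural theorem, Section 4 shows that the relaxations are necessary, and Section 5 gives extensions.

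### 1.1 Prior work

Noisy thresholding of counts goes back to [KKMN09]. Weighted histograms and sequential policies were introduced in [GGK+20] and refined in [CWG22]. Parallel adaptive strategies appear in [SDH23, CCEZ25], and the latter proves that its weights dominate uniform ones. Absolute guarantees for uniform weights, in terms of missing mass, are given in [DJR26].

**Optimality with several partitions per user.** The closest work is [DKK+25]. It proves that no mechanism is optimal on all databases once users hold more than one partition, and studies the worst-case ratio to a database-specific upper bound. It also shows that a mechanism can reach that bound when given an exact prediction of the histogram. In [HM26], the single-partition optimum is extended to Rényi privacy, and a similar impossibility is proved for larger contributions.

**Paying only for what is released.** Charging users only for the outputs that they contribute to is an idea from [GLM+10], developed in [KMS21, CL23, GKK+24]. These works cap the number of outputs per user at a value fixed in advance. Ascending prices were used for private allocation in [HHR+14]. Our utility analysis is a potential argument of the kind used in online routing and load balancing [AAP93, AAF+97].

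**Lower bounds.** We use the fingerprinting method [BUV14, DSS+15] with the arcsine distribution of [Tar08]. Section 4 also borrows the duplication of users from [SU16] and the use of a skewed prior from [SU17]. Evaluating algorithms on a perturbed input is the idea of smoothed analysis [ST04]. Notions of private instance optimality based on nearby databases appear in [AD20, DKSS23].

**Differences with our approach.** Our competitor is an arbitrary private mechanism, chosen after the database. Fingerprinting is usually applied to one hard family of databases. We apply it to every database and combine it with convex duality, which turns the competitor into a weighting. Our mechanism has no contribution bound to tune: it only needs a loose bound on the size of the data, which enters through its logarithm.

### 1.2 Definitions

A *database* $D$ gives each of finitely many users $i$ a set $W_i$, possibly empty, from a universe $U$. Its *size* is $\sum_i|W_i|$. We write $I_x=\{i: x\in W_i\}$. A *partition selection mechanism* always outputs a subset of $\bigcup_iW_i$. All mechanisms below are of this kind.

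**Definition 1** (Differential privacy [DMNS06]). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal M(D)\in E]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in E]+\delta$ for every event $E$ and all $D,D'$ that differ by the addition or removal of one user.

**Definition 2** (Affordable set). A *weighting* of $D$ is a family $w_{ix}\ge0$, for $x\in W_i$, with $\sum_xw_{ix}^2\le1$ for each user $i$. A set $S$ is *$T$-affordable* in $D$ if some weighting has $\sum_{i\in I_x}w_{ix}\ge T$ for all $x\in S$.

The weighting may depend on the whole database, with no privacy constraint. The affordable sets are therefore everything that a policy with unit $\ell_2$ budgets could lift to the threshold $T$.

**Definition 3** (Perturbation). Let $\eta\in(0,1]$. Each partition $x$ independently draws a rate $q_x$. With probability $1-\eta$ the rate is $1$, and otherwise it follows the arcsine law $\mathrm{Beta}(\frac12,\frac12)$. Each user $i\in I_x$ then keeps $x$ independently with probability $q_x$. The resulting database $\tilde D$ is the *$\eta$-perturbation* of $D$.

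For $\eta=0.01$, about 99% of the partitions are untouched. The perturbation only serves to measure utility. It is not a step of our mechanism, and privacy is always required in the worst case.

Throughout, we fix $\varepsilon\in(0,1]$, $\delta\in(0,0.1]$ and a public integer $N\ge3$, and we set
$$\Lambda=\ln(N/\delta)\ge3.$$
Utility statements concern databases of size at most $N$. Privacy only needs $|W_i|\le N$, which can be enforced by truncation.

We also fix a public *value function* $v:U\to[0,1]$, and write $v(S)=\sum_{x\in S}v(x)$. The usual objective, the number of released partitions, is the case $v\equiv1$.

## 2 Main result

In [DVGM22], a mechanism is optimal if its expected output is at least as large as that of every competitor, on every database. We make the same comparison on the perturbed database.

**Definition 4** (Domination). A mechanism $\mathcal M$ *dominates* $\mathcal M'$ at $D$ up to $\beta$ if
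$$\mathbb E\big[v(\mathcal M'(\tilde D))\big]\le\mathbb E\big[v(\mathcal M(\tilde D))\big]+\beta .$$

**Theorem 1** (Optimality on all databases). *There is a universal constant $c>0$ and an $(\varepsilon,\delta)$-DP mechanism $\mathcal M_\uparrow$ with the following property. Let $D$ be any database of size at most $N$, let $\eta\in(0,1]$, and let $\mathcal M'$ be any $(\varepsilon',\delta')$-DP mechanism with*
$$0<\varepsilon'\le c\,\eta\,\varepsilon/\Lambda^{5/2}.$$
*Then $\mathcal M_\uparrow$ dominates $\mathcal M'$ at $D$ up to $2\delta+140\,\delta'N/\eta$.*

*For $v\equiv1$, the mechanism runs in at most $10\Lambda^2$ rounds, each consisting of one aggregation by partition and one by user.*

The competitor may have $D$ and $\eta$ built into it, while $\mathcal M_\uparrow$ knows neither. When $\delta'$ is much smaller than $\eta/N$, the additive term is a small fraction of one partition. Some term of this kind is needed, since a competitor may publish everything with probability $\delta'$. As there is no multiplicative loss, the theorem equally compares the numbers of partitions that the two mechanisms *miss*.

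We first construct $\mathcal M_\uparrow$ and compare it with affordable sets. Section 3 compares affordable sets with $\mathcal M'$.

### 2.1 Ascending-price construction

Set
$$b=4\Lambda,\qquad a=\frac{\varepsilon}{20b},\qquad \tau=\frac{2b}{a}=\frac{640\Lambda^2}{\varepsilon}.$$
For a Laplace variable $X$ of scale 1, let
$$\pi_{\mathrm{Lap}}(z)=\mathbb P[z+X>b],\qquad \pi(z)=\mathbb P\big[z+X>b\ \big|\ |X|\le b\big].$$
The function $\pi$ is the continuous form of the truncated thresholding primitive of [DVGM22]. It satisfies $\pi(0)=0$, $\pi(z)=1$ for $z\ge2b$, and $|\pi-\pi_{\mathrm{Lap}}|\le e^{-b}$.

We use the *prices* $\theta_t=N(1+1/b)^{t-m}$ for $0\le t\le m$, where $m=\lceil2\ln N/\ln(1+1/b)\rceil$. Thus $\theta_0\le1/N$, $\theta_m=N$, and $m+1\le10\Lambda^2$.

**Definition 5** (The mechanism $\mathcal M_\uparrow$). Each user has a counter $H_i$, initially $1$. Group the partitions of the database into classes of equal value. For each class, by decreasing value, run one *sweep*. A sweep has one round for each price $\theta=\theta_0,\dots,\theta_m$, consisting of three steps.

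1. Each user computes the *offer* $o_i=\theta/\sqrt{H_i+\theta^2}$.
2. Each unreleased partition $x$ of the class is released, independently, with probability $\pi\big(a\sum_{i\in I_x}o_i\big)$.
3. Each user adds $\theta^2$ to $H_i$ for each of their partitions released in this round.

The output is the set of all released partitions.

A user makes the same offer to all their partitions, however many there are, and is charged only for the released ones. Popular partitions go early, at a low price. We will use two facts repeatedly:

- a partition whose total offer reaches $\tau$ is released with certainty;
- between consecutive rounds of a sweep, an offer grows by a factor of at most $1+1/b$.

**Theorem 2** (Matching the best weighting). *The mechanism $\mathcal M_\uparrow$ is $(\varepsilon,\delta)$-DP. On a database of size at most $N$, with probability 1, its output $R$ satisfies*
$$|R\setminus S|\ge2\,|S\setminus R|\qquad\text{and}\qquad v(R)\ge v(S)$$
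*for every $4\tau$-affordable set $S$.*

### 2.2 Privacy

The first lemma says that a test costs little when it is unlikely to succeed.

**Lemma 1.** *Let $s\ge0$ and $\alpha\ge1$ satisfy $\alpha s\le1/10$. Let $P,Q$ be the Bernoulli laws with parameters $p=\pi_{\mathrm{Lap}}(z)$ and $p'=\pi_{\mathrm{Lap}}(z+s)$, in either order. Then $\mathbb E_P[(P/Q)^\alpha]\le\exp(3\alpha^2s^2p)$.*

*Proof.* We have $p\le p'\le e^sp$ and $1-p\le e^s(1-p')$. So $d=p'-p$ is at most $(e^s-1)\min(p,1-p')$. Let $\xi=P/Q-1$, and let $r\in\{p,p'\}$ be the parameter of $Q$. Then $\mathbb E_Q[\xi]=0$, $1+\xi\le e^s$, and
$$\mathbb E_Q[\xi^2]=\frac{d^2}{r}+\frac{d^2}{1-r}\le2(e^s-1)d\le2(e^s-1)^2p .$$
By Taylor's formula, $\mathbb E_Q[(1+\xi)^{\alpha+1}]\le1+\alpha^2e^{\alpha s}\,\mathbb E_Q[\xi^2]\le1+3\alpha^2s^2p$. ∎

This cost involves the *expected* number of releases, while the counters record the *actual* number. The next lemma connects the two.

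**Lemma 2.** *Let $h$ be a sum of independent Bernoulli variables with $\mathbb E[h]\ge\mu\ge0$, and let $K\ge1$. Then*
$$\mathbb E\left[\exp\left(\frac{\mu/4-h}{K+h}\right)\right]\le1 .$$

*Proof.* Let $f=1/(K+h)\in(0,1]$. By convexity, $e^{f\cdot(\mu/4-h)}\le1+f\cdot(e^{\mu/4-h}-1)$. It is thus enough to show that $\mathbb E[fe^{-h}]\le e^{-\mu/4}\,\mathbb E[f]$.

Let $\mathbb E^*$ denote expectation under the law reweighted by $2^{-h}$. The Bernoulli variables stay independent, and each parameter $p$ becomes $p/(2-p)\ge p/2$. As functions of $h$, $2^hf$ is nondecreasing and $e^{-h}$ is decreasing, so they are negatively correlated. Hence
$$\frac{\mathbb E[fe^{-h}]}{\mathbb E[f]}=\frac{\mathbb E^*[2^hf\,e^{-h}]}{\mathbb E^*[2^hf]}\le\mathbb E^*[e^{-h}]\le e^{-(1-1/e)\mu/2}\le e^{-\mu/4}.\qquad∎$$

**Lemma 3.** *The transcript of $\mathcal M_\uparrow$, which records the sweep and the price of each release, is $(\varepsilon,\delta)$-DP.*

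*Proof.* Let $D'$ be $D$ with one more user $j$. Since $\pi(0)=0$, we may assume that both runs sweep over all partitions of $D'$. There are at most $N^2$ pairs formed by a partition of $W_j$ and a sweep that tests it. (There are in fact at most $N$; the weaker bound is used in Section 5.)

Modify both runs so that partitions of $W_j$ are tested with $\pi_{\mathrm{Lap}}$ in place of $\pi$. This moves the law of each transcript by at most $N^2(m+1)e^{-b}$ in total variation. Let $P,Q$ be the two modified laws, in either order. We work under $P$.

Each offer is determined by the user's own set and the past transcript. This defines the counter and the offer of $j$ even in the run on $D$. Given the past, the two runs differ only on the partitions of $W_j$. Number all rounds consecutively, and for round $t$ define:

- $o_t$, the offer of $j$;
- $K_t=1+H_j/\theta^2$, where $\theta$ is the current price and $H_j$ is taken at the start of the round;
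- $h_t$, the number of partitions of $W_j$ released in the round;
- $\mu_t=\sum_x\pi_{\mathrm{Lap}}(z_x)$, where $x$ ranges over the partitions of $W_j$ tested in the round, and $z_x$ is $a$ times the total offer of the other users of $x$.

Let $V=\sum_to_t^2\mu_t$ and $\alpha=1/(10a)$. Applying Lemma 1 round by round gives $\mathbb E[(P/Q)^\alpha e^{-3\alpha^2a^2V}]\le1$. So, except with probability $e^{-b}$,
$$\ln(P/Q)\le0.3\,aV+10\,ab. \tag{1}$$

We now bound $V$. In the first round of a sweep $o_t\le1/N$, so these rounds contribute at most 1 in total.

Suppose that rounds $t$ and $t+1$ belong to the same sweep. For all $z\ge0$ we have $\pi_{\mathrm{Lap}}(z+z/b)\le e\,\pi_{\mathrm{Lap}}(z)$: if $z\le b$ the shift is at most 1, and otherwise $\pi_{\mathrm{Lap}}(z)\ge1/2$. Therefore $\mu_{t+1}\le e\mu_t$. The update of the counter gives $o_{t+1}^2\le(1+1/b)^2/(K_t+h_t)$. Since $e(1+1/b)^2\le4$,
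$$V\le1+4\sum_t\frac{\mu_t}{K_t+h_t}.$$
In both runs, $h_t$ is conditionally a sum of independent Bernoulli variables with mean at least $\mu_t$. By Lemma 2 and Markov's inequality, except with probability $e^{-b}$,
$$\frac14\sum_t\frac{\mu_t}{K_t+h_t}\le b+\sum_t\frac{h_t}{K_t+h_t}.$$
Each term of the last sum is at most $h_t\theta^2/(H_j+h_t\theta^2)$, which is at most the increase of $\ln H_j$ in that round. The sum is thus at most $\ln(1+N^3)\le b$, and $V\le1+32b\le33b$.

With (1), this gives $\ln(P/Q)\le20ab=\varepsilon$, except with probability $2e^{-b}$. Undoing the modification, the additive privacy parameter is at most
$$2e^{-b}+(1+e^\varepsilon)N^2(m+1)e^{-b}\le60\Lambda^2e^{-2\Lambda}\delta^2\le\delta.\qquad∎$$

### 2.3 Comparison with affordable sets

Stop the mechanism at the end of any sweep, and let $R$ be the set released so far. For each partition $x$ already swept, let $y_x$ be the highest price at which $x$ was tested and *not* released, or $0$ if there is none. So $y_x\le N$, with equality when $x\notin R$. Let $\lambda_i=\sqrt{H_i}$, and let $\Phi$ be the sum of $\lambda_i$ over the users with $W_i\ne\emptyset$.

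**Lemma 4.** *Suppose that the database has size at most $N$. Let $T\ge2\tau$, and let $S$ be a $T$-affordable set of partitions already swept. Then*
$$\Phi\le2N+4\tau\sum_{x\in R}y_x\qquad\text{and}\qquad\sum_{x\in S}y_x\le\frac{2\tau}{T^2}\,\Phi .$$

*Proof.* Initially $\Phi\le N$. A release at price $\theta$ raises $\lambda_i$, for each of its users, by
$$\sqrt{H_i+\theta^2}-\sqrt{H_i}\le\frac{\theta^2}{\sqrt{H_i+\theta^2}}\le\theta o_i .$$
This also covers several releases in one round, since $H_i$ only grows during the round. Releases at price $\theta_0$ therefore add at most $N$ in total. Any other released partition $x$ survived the previous round. Its price is then at most $2y_x$ and its total offer is at most $2\tau$, so it adds at most $4\tau y_x$. This proves the first inequality.

For the second, scale down a weighting for $S$ so that $\sum_iw_{ix}=T$ for all $x\in S$. Let $x\in S$ have $y_x>0$. Its total offer at price $y_x$ was below $\tau$, and counters never decrease, so $\sum_{i\in I_x}y_x/(\lambda_i+y_x)\le\tau$. By the Cauchy–Schwarz inequality and $w_{ix}\le1$,
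$$T^2\le\tau\sum_{i\in I_x}w_{ix}^2\Big(1+\frac{\lambda_i}{y_x}\Big)\le\tau T+\frac{\tau}{y_x}\sum_{i\in I_x}\lambda_iw_{ix}^2 .$$
Hence $y_x\le(2\tau/T^2)\sum_i\lambda_iw_{ix}^2$. Summing over $x\in S$ and using $\sum_xw_{ix}^2\le1$ gives the claim. ∎

*Proof of Theorem 2.* Privacy follows from Lemma 3. With $T=4\tau$, Lemma 4 gives
$$\sum_{x\in S}y_x\le\frac N{4\tau}+\frac12\sum_{x\in R}y_x .$$
Partitions of $S\cap R$ contribute at least as much to the left side as to the right, so we may remove them from both. What remains implies $2|S\setminus R|\le|R\setminus S|+1/(2\tau)$. The last term can be dropped, because the others are integers. After the final sweep, this is the first claim.

Now let $S$ be any $4\tau$-affordable set. Subsets of $S$ are affordable, so the same inequality at the end of each sweep gives $|R\cap\{v>s\}|\ge|S\cap\{v>s\}|$ for all $s$. Integrating over $s\in[0,1]$ yields $v(R)\ge v(S)$. ∎

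## 3 Weighting interpretation

A general mechanism can correlate its decisions, exploit the overlaps between users, and use prior knowledge of the data. We show that on a perturbed database, its release probabilities are still those of a random affordable set.

**Theorem 3** (Every private mechanism is a weighting). *Let $D$ have size at most $N$, and let $\mathcal M'$ be $(\varepsilon',\delta')$-DP with $0<\varepsilon'\le\eta/(9000\Lambda)$. Set*
$$T=\frac{\eta}{1120\,\varepsilon'\sqrt\Lambda},\qquad\Delta=\frac{140\,\delta'N}{\eta}.$$
*There is a random set $S$, jointly distributed with $\tilde D$ and always $T$-affordable in $\tilde D$, such that*
$$\sum_x\Big|\,\mathbb P[x\in\mathcal M'(\tilde D)]-\mathbb P[x\in S]\,\Big|\le\Delta+2\delta .$$

The proof has three steps. We bound the output of $\mathcal M'$ against every way of pricing the users. Duality turns these bounds into weights that respect the users' budgets on average. Concentration then gives a true weighting.

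In this section, $W_i$ and $I_x$ refer to $D$, and $x$ ranges over the partitions of $D$. Let $B_{ix}$ indicate that user $i$ keeps $x$ in $\tilde D$, and let $Y_x$ indicate that $x\in\mathcal M'(\tilde D)$. The function $F_x(s)=\mathbb E[Y_x\mid q_x=s]$ is a polynomial. It has $F_x(0)=0$, since absent partitions are never released. Differentiating the law of $(B_{ix})_{i\in I_x}$ gives the usual fingerprinting identity:
$$F_x'(s)=\sum_{i\in I_x}\mathbb E\left[Y_x\,\frac{B_{ix}-s}{s(1-s)}\ \middle|\ q_x=s\right]. \tag{2}$$

Set $\rho=\eta/(280\varepsilon')$, so that $\rho\ge32\Lambda$. Given numbers $\lambda_i>0$, define
$$f_x(y)=\sum_{i\in I_x}\frac{y}{\lambda_i+y},\qquad y_x(s)=\max\{y\in[0,1]: s\,f_x(y)\le\rho\}.$$
One can think of $y_x(s)$ as the price, capped at 1, at which a fraction $s$ of the users of $x$ would offer $\rho$ in total.

Let $s_x=\min(1,\rho/f_x(1))$. For $s\le s_x$ we have $y_x(s)=1$, and for $s>s_x$ we have $sf_x(y_x(s))=\rho$. Since $y/f_x(y)$ is nondecreasing, $s\,y_x(s)$ is nonincreasing on $[s_x,1]$.

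**Lemma 5.** *For all positive $(\lambda_i)$,*
$$\sum_x\mathbb E\big[F_x(q_x)\,y_x(q_x)\big]\le\frac1\rho\sum_i\lambda_i+\Delta .$$

*Proof.* Call the left side $u$. We write it as a sum of one score per user, and bound each score using privacy.

*The scores.* Let $G_x(s)=\mathbb E[y_x(q_x)\mathbf 1\{q_x>s\}]$ and $\hat s=\max(s,s_x)$. For $q>s$, we have $y_x(q)\le y_x(s)\min(1,\hat s/q)$. The rate $q_x$ stochastically dominates $\xi^2$ for $\xi$ uniform on $[0,1]$. Indeed, $\xi^2\sim\mathrm{Beta}(\frac12,1)$ is distributed as a product of independent $\mathrm{Beta}(\frac12,\frac12)$ and $\mathrm{Beta}(1,\frac12)$ variables. Therefore
$$G_x(s)\le y_x(s)\,\mathbb E\big[\min(1,\hat s/\xi^2)\big]\le2\,y_x(s)\sqrt{\hat s}. \tag{3}$$

Let $g$ be the density of $q_x$ on $(0,1)$. It satisfies $g(s)\sqrt{s(1-s)}\ge2\eta/7$. Define $Z_{ix}=0$ if $q_x=1$, and otherwise
$$Z_{ix}=\frac{G_x(q_x)}{g(q_x)}\cdot\frac{B_{ix}-q_x}{q_x(1-q_x)} .$$
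By (2), Fubini's theorem and $F_x(0)=0$,
$$\sum_{i\in I_x}\mathbb E[Y_xZ_{ix}]=\int_0^1F_x'(s)G_x(s)\,ds=\mathbb E[F_x(q_x)y_x(q_x)].$$
Write $A=\mathcal M'(\tilde D)$, and $\varphi_i(C)=\sum_{x\in C\cap W_i}Z_{ix}$ for any set $C$. We have shown that $u=\sum_i\mathbb E[\varphi_i(A)]$.

*The score of a fixed set.* Condition on all the rates, and abbreviate $y_x=y_x(q_x)$, $\hat q_x=\max(q_x,s_x)$ and $\sigma=7/\eta$. The $Z_{ix}$ are independent and centered. By (3), and since $\mathbb E|B_{ix}-q_x|=2q_x(1-q_x)$,
$$\mathbb E[Z_{ix}^2]\le\sigma^2\hat q_xy_x^2\le\sigma^2,\qquad\mathbb E|Z_{ix}|\le2\sigma\hat q_xy_x .$$
Fix a set $C$. We use the first moment for the $x\in C\cap W_i$ with $y_x\ge\lambda_i$, and the variance for the others:
$$\mathbb E|\varphi_i(C)|\le2\sigma\sum_{y_x\ge\lambda_i}\hat q_xy_x+\sigma\Big(\sum_{y_x<\lambda_i}\hat q_xy_x^2\Big)^{1/2}.$$
Applying $\sqrt z\le\lambda_i/2+z/(2\lambda_i)$, we obtain
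$$\mathbb E|\varphi_i(C)|\le\sigma\lambda_i+4\sigma\,\psi_i(C),\qquad\text{where }\ \psi_i(C)=\sum_{x\in C\cap W_i}\frac{\hat q_xy_x^2}{\lambda_i+y_x}. \tag{4}$$
Note that $0\le\psi_i\le|W_i|$. Also, $\hat q_xf_x(y_x)\le\rho$, so
$$\sum_i\psi_i(C)\le\rho\sum_{x\in C}y_x. \tag{5}$$

*Using privacy.* Let $A_i$ be the output of $\mathcal M'$ on $\tilde D$ with user $i$ removed. Condition on the rates and on $\tilde D$, and apply differential privacy to the positive and negative parts of $\varphi_i$. Both are at most $\sum_x|Z_{ix}|$, whose mean is at most $\sigma|W_i|$. After taking expectations,
$$\mathbb E[\varphi_i(A)]\le\mathbb E[\varphi_i(A_i)]+(e^{\varepsilon'}-1)\,\mathbb E|\varphi_i(A_i)|+2\delta'\sigma|W_i| .$$
Given the rates, $A_i$ is independent of $(B_{ix})_x$. So the first term on the right is zero, and (4) applies to the second. Privacy also gives $\mathbb E[\psi_i(A_i)]\le e^{\varepsilon'}\mathbb E[\psi_i(A)]+\delta'|W_i|$. As $\varepsilon'\le1$, we have $e^{\varepsilon'}-1\le2\varepsilon'$ and $e^{\varepsilon'}(e^{\varepsilon'}-1)\le5\varepsilon'$. Thus
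$$\mathbb E[\varphi_i(A)]\le2\varepsilon'\sigma\lambda_i+20\varepsilon'\sigma\,\mathbb E[\psi_i(A)]+10\delta'\sigma|W_i| .$$
Sum over $i$, and use (5) with $20\varepsilon'\sigma\rho=1/2$. This gives $u\le\frac1{20\rho}\sum_i\lambda_i+\frac u2+\frac\Delta2$, which implies the lemma. ∎

A *plan* specifies, for each partition $x$ and measurably in $s\in(0,1]$, one of two choices. It either *skips* $x$, in which case all $w_{ix}(s)$ are zero, or it gives weights $w_{ix}(s)\in[0,1]$ with $s\sum_{i\in I_x}w_{ix}(s)\ge\rho$. Its *loss* and its *loads* are
$$\ell_0=\sum_x\mathbb E\big[F_x(q_x)\mathbf 1\{x\text{ is skipped at }q_x\}\big],\qquad\ell_i=\sum_{x\in W_i}\mathbb E\big[F_x(q_x)\,q_x\,w_{ix}(q_x)^2\big].$$

**Lemma 6.** *Some finite mixture of plans has average loss below $\Delta+\delta$, and average load below $2$ for every user.*

*Proof.* Given positive $(\lambda_i)$, consider the plan that skips $x$ when $s\le s_x$, and otherwise uses $w_{ix}=y_x(s)/(\lambda_i+y_x(s))$. In the first case $y_x(s)=1$. In the second, $s\sum_iw_{ix}=\rho$ and $\lambda_iw_{ix}\le y_x(s)$, so $s\sum_i\lambda_iw_{ix}^2\le\rho\,y_x(s)$. By Lemma 5,
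$$\ell_0+\sum_i\frac{\lambda_i}\rho\,\ell_i\le\sum_x\mathbb E[F_x(q_x)y_x(q_x)]\le\Delta+\sum_i\frac{\lambda_i}\rho .$$
After rescaling, this says that for all positive $\nu_0$ and $(\nu_i)$,
$$\inf_{\text{plans}}\Big(\nu_0\ell_0+\sum_i\nu_i\ell_i\Big)\le\nu_0\Delta+\sum_i\nu_i .$$
Losses and loads are bounded, so the inequality extends to nonnegative multipliers.

Suppose that the lemma is false. Then the convex hull of the vectors $(\ell_0,(\ell_i))$ misses the open convex set $\{\ell_0<\Delta+\delta,\ \ell_i<2\text{ for all }i\}$. A separating hyperplane gives nonnegative multipliers, not all zero, for which the infimum is at least $\nu_0(\Delta+\delta)+2\sum_i\nu_i$. This is a contradiction. ∎

*Proof of Theorem 3.* Independently for each $x$, draw a plan from the mixture of Lemma 6, and *mark* $x$ with probability $F_x(q_x)$. Given the rates, make these draws independently of the $B_{ix}$. Each $x$ is then marked with probability exactly $\mathbb P[x\in\mathcal M'(\tilde D)]$.

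Let $S_0$ be the set of partitions that are marked and not skipped. In expectation, fewer than $\Delta+\delta$ marked partitions are skipped. For $x\in S_0$, give user $i$ the weight $B_{ix}w_{ix}(q_x)$. These weights are supported on $\tilde D$, and they can fail in two ways.

- A user's sum of squared weights may exceed $4\Lambda$. This is a sum of independent variables in $[0,1]$ with mean below 2, so the probability is at most $e^{2(e-1)-4\Lambda}$.
- A partition of $S_0$ may receive total weight below $\rho/2$. Its conditional mean is at least $\rho$, so by the Chernoff bound the probability is at most $e^{-\rho/8}\le e^{-4\Lambda}$.

Let $S=\emptyset$ if any failure occurs, and $S=S_0$ otherwise. Dividing the weights by $\sqrt{4\Lambda}$ shows that $S$ is affordable at level $\rho/(4\sqrt\Lambda)=T$. There are at most $N$ partitions and $N$ nonempty users, so $\mathbb E|S_0\setminus S|\le33N^2e^{-4\Lambda}\le\delta$. Since $S$ only contains marked partitions, the sum in the theorem is the expected number of marked partitions outside $S$. This is at most $\Delta+2\delta$. ∎

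*Proof of Theorem 1.* Take $c=3\cdot10^{-7}$. Theorem 3 then applies, with $T\ge2560\Lambda^2/\varepsilon=4\tau$. By Theorem 2, $v(\mathcal M_\uparrow(\tilde D))\ge v(S)$ with probability 1. Since $v$ takes values in $[0,1]$, we also have $\mathbb E[v(S)]\ge\mathbb E[v(\mathcal M'(\tilde D))]-\Delta-2\delta$. When $v\equiv1$ there is a single sweep, of $m+1\le10\Lambda^2$ rounds. ∎

## 4 Necessity of the relaxations

Theorem 1 perturbs the database and lowers the competitor's $\varepsilon$. Could one of these be enough? Without the perturbation, the loss in $\varepsilon$ must be polynomial. With it, the loss must still be logarithmic.

**Theorem 4.** *Let $\delta$ be small enough, let $L=\ln(1/\delta)$, and let $\delta^{1/4}\le\varepsilon\le1$ and $\eta\le1/2$. Let $\mathcal M$ be $(\varepsilon,\delta)$-DP. Each of the following holds for some database $D$ of size at most $\delta^{-3/5}$ and some $(\varepsilon',\delta)$-DP mechanism $\mathcal M'$.*

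1. *$\varepsilon'=O(\varepsilon\,\delta^{1/20})$ and $\mathbb E|\mathcal M'(D)|\ge2\,\mathbb E|\mathcal M(D)|+1$.*
2. *$\varepsilon'=O(\varepsilon/L)$ and $\mathbb E|\mathcal M'(\tilde D)|\ge2\,\mathbb E|\mathcal M(\tilde D)|+1$.*

With $N=\lceil\delta^{-3/5}\rceil$ we have $\Lambda=\Theta(L)$. For fixed $\eta$, the factor $\Lambda^{5/2}$ in Theorem 1 therefore cannot be replaced by $o(\Lambda)$.

We use two published results, for $\varepsilon'\le1$.

- [DVGM22, Theorem 1]: there is a function $\pi_{\mathrm{opt}}$ with $\pi_{\mathrm{opt}}(0)=0$ and $\pi_{\mathrm{opt}}(n)=1$ for $n>2+2L/\varepsilon'$, such that a coin of bias $\pi_{\mathrm{opt}}(n)$ is $(\varepsilon',\delta)$-DP under changes of $n$ by one.
- [DK22, Theorem 1.1]: if $\exp(-k/(\log^2k\,\log^4\log k))\le\delta\le1/2$, then $k$ queries of sensitivity 1 can be answered with $(\varepsilon',\delta)$-DP by adding independent noise whose magnitude is always $O(\sqrt{kL}/\varepsilon')$.

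*Proof.* Set
$$d=\lfloor\delta^{-1/4}\rfloor,\qquad r=\lfloor d^{1/5}\rfloor,\qquad\gamma=\frac{\ln d}{12},\qquad k=\Big\lceil\frac{30r^2L}{\gamma^2}\Big\rceil=\Theta(r^2/L).$$

*A random database.* There are $d$ partitions and $r$ groups of $\lfloor L/(4\varepsilon)\rfloor$ identical users. The number of users is $n=\Theta(rL/\varepsilon)$, and the size is at most $nd\le\delta^{-3/5}$. Let $s_0=1/(rd)$. Each partition independently draws $p_x\in[s_0,1/2]$ with
$$\mathbb P[p_x>s]=\exp\left(-\int_{s_0}^s\frac{\gamma\sqrt t+1/8}{t(1-t)}\,dt\right)\qquad(s_0\le s<1/2).$$
Each group $j$ holds $x$ independently with probability $p_x$; let $B_{jx}$ indicate this.

The integral is at most $3\gamma+\frac14\ln(rd)\le0.55\ln d$, so $\mathbb P[p_x=1/2]\ge d^{-0.55}$. Call a partition *popular* if it has at least $n/2$ users. The number of popular partitions is binomial with mean at least $d^{0.45}/2$, while $k=O(d^{0.4})$. So with probability at least $0.9$, there are at least $k$ of them.

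*Every $(\varepsilon,\delta)$-DP mechanism releases few partitions.* Let $A$ be its output on this random database, and let $u=\mathbb E|A|$. Set $Z_{jx}=(B_{jx}-p_x)/(\gamma\sqrt{p_x}+1/8)$ if $p_x<1/2$, and $Z_{jx}=0$ otherwise. Let $F_x(s)=\mathbb P[x\in A\mid p_x=s]$, and note that $F_x(s_0)\le rs_0=1/d$. Identity (2), with groups in place of users, gives
$$\sum_j\mathbb E\Big[\sum_{x\in A}Z_{jx}\Big]=\sum_x\int_{s_0}^{1/2}F_x'(s)\,\mathbb P[p_x>s]\,ds=u-\sum_xF_x(s_0)\ge u-1 .$$

Given $(p_x)$, the $Z_{jx}$ are independent, centered, bounded by 8, and of variance at most $1/\gamma^2$. If the mechanism is run without group $j$, Bernstein's inequality shows that the event
$$\sum_{x\in A}Z_{jx}>\sqrt{2L|A|}/\gamma+6L$$
has probability at most $\delta$. By group privacy, its probability with group $j$ present is at most $\delta^{3/4}+\delta^{3/4}/\varepsilon\le2\sqrt\delta$. The sum never exceeds $8d$, so its expectation is at most $\sqrt{2Lu}/\gamma+7L$. Thus $u-1\le r(\sqrt{2Lu}/\gamma+7L)$, which gives
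$$u\le2+14rL+2r^2L/\gamma^2\le k/10 .$$

This bound applies to $\mathcal M$. It also applies to $D\mapsto\mathcal M(\tilde D)$, which is $(\varepsilon,\delta)$-DP because the perturbation maps neighbors to neighbors once its coins are fixed.

*The competitors.* For each $D$ with at least $k$ popular partitions, fix $k$ of them. For any other $D$, the competitor releases nothing.

For the first claim, we use $D$ as a prediction, in the spirit of [DKK+25]. On an input at distance $t$ from $D$, counted in additions and removals of users, release all $k$ partitions together with probability $\pi_{\mathrm{opt}}(\max(0,\lceil n/2\rceil-t))$. This is private and never releases an absent partition. It succeeds with certainty on $D$ for some $\varepsilon'=O(L/n)=O(\varepsilon/r)$.

For the second claim, add the noise of [DK22] to the $k$ counts, and release the partitions whose noisy count exceeds $n/4$. The noise is below $n/4$ in magnitude for some $\varepsilon'=O(\sqrt{kL}/n)=O(\varepsilon/L)$. Absent partitions are then never released, and those untouched by the perturbation always are.

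In both cases, the competitor releases at least $0.45k$ partitions on average over $D$, and $\mathcal M$ releases at most $0.1k$. Some $D$ therefore satisfies the claim. ∎

## 5 Discussion

The mechanism stores one number per user and one bit per partition, and each round takes linear work. Our constants, however, are far too large for deployment. The results are asymptotic, and we have not evaluated the mechanism experimentally.

**Extension to random databases.** Some data models contain the perturbation already. Suppose that user $i$ holds $x$ independently with probability $\alpha_{ix}p_x$. The affinities $\alpha_{ix}\in[0,1]$ are arbitrary, with at most $N$ of them nonzero. The popularities $p_x\in(0,1]$ are independent, with densities $g_x$ such that $\sqrt s\,g_x(s)$ is nonincreasing. This includes the power laws $g_x(s)\propto s^{-\beta}$ with $1/2\le\beta<1$.

In this model $\sqrt{p_x}$ has a nonincreasing density, so it is the product of a uniform variable and an independent variable in $[0,1]$. By the Beta factorization used in Lemma 5, $p_x$ has an independent arcsine factor. The database is thus the $1$-perturbation of another random database. Averaging Theorem 1 shows that its conclusion holds in this model with $\eta=1$ and *no* perturbation, against competitors that know all the $\alpha_{ix}$ and $g_x$.

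**Extension to groups of users.** Let $G$ be any set of users, and let $S$ be $4\tau$-affordable using the users of $G$ alone. The proof of Lemma 4 goes through with $\Phi$ summed over $G$, and with $R$ replaced by the released partitions that some member of $G$ holds. These partitions therefore have value at least $v(S)$. This holds for all groups simultaneously, whatever the other users contribute.

**Extension to continual release.** Suppose that the sets $W_i$ grow over at most $N$ time steps, and that $v\equiv1$. At each step, run one sweep over all unreleased partitions, keeping the counters from earlier steps. The proof of Lemma 3 allows $N^2$ pairs of a partition and a sweep, so the whole stream of outputs is $(\varepsilon,\delta)$-DP at the user level.

The first inequality of Lemma 4 still gives $\Phi\le2N+4\tau N|R|$. The second applies to $S\setminus R$, whose partitions were tested at price $N$ with all their current users. So at every step, and for every $k\ge2$, each currently $k\tau$-affordable set satisfies $|S\setminus R|\le(8|R|+1)/k^2$.

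## 6 Conclusion

The optimality theorem for single-partition users extends to arbitrary users, once the data is slightly perturbed and a polylogarithmic factor in $\varepsilon$ is allowed. In this sense, weighted histograms capture everything that private partition selection can do, and one parallel mechanism matches the best of them on every database. Two questions remain. Where between $\Lambda$ and $\Lambda^{5/2}$ does the necessary loss in $\varepsilon$ lie? And can tighter privacy accounting make ascending prices competitive at realistic data sizes?
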